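# A Short Proof of the Inefficiency Bounds for Sequential Transportation Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a transportation game, each of $n$ players chooses one of $m\ge2$ buses to reach a common destination. For metric instances, da Silva, Miyazawa, Romero, and Schouery proved that the Sequential Price of Anarchy is $n$ for the total distance driven and $2n-1$ for the egalitarian and utilitarian costs. They also bounded the Sequential Price of Stability and the utilitarian inefficiency of the simultaneous game. We derive all of these bounds from one family of instances, with players grouped at two points of a line, and one short upper-bound lemma. The same proof shows that, for metric simultaneous games with $n\ge m$ that have a pure equilibrium, the utilitarian Prices of Anarchy and Stability are exactly $2n/m-1$.

**Keywords:** Transportation games, Subgame perfect equilibrium, Price of Anarchy, Price of Stability

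## 1. Introduction

A passenger in a shared vehicle sits through every detour made to collect later passengers. If she may choose her vehicle, she will avoid those detours, whatever this costs the others. Fotakis, Gourvès, and Monnot [1] modeled this situation by *transportation games*. They studied the Price of Anarchy (PoA) [3] and the Price of Stability (PoS) [4] for the total distance driven, $D$, and for the longest ride, $E$.

Following the approach of Paes Leme, Syrgkanis, and Tardos [5], da Silva et al. [2] let the players choose one at a time. They bounded the Sequential Price of Anarchy (SPoA) and the Sequential Price of Stability (SPoS) for $D$, for $E$, and for the sum $U$ of all rides. They also bounded $\mathrm{PoA}(U)$ and $\mathrm{PoS}(U)$.

Their proof, the only one we know of, treats the three functions separately. In the metric case it has five lower-bound arguments on four families of graphs. One family, taken from [1], uses three scales of distance, a case distinction on the parity of $m$, and padding with extra players. The upper bounds rely on [1] for $D$ and $E$, and on two separate calculations for $U$.

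Statement numbers and comparisons refer to the arXiv version of [2]. Results of [1] are quoted as reported there.

### 1.1. Main Contributions

We give a single, self-contained proof of all entries of Table 1 (Theorem 3.7).

| Function | PoA = PoS | SPoS | SPoA |
|---|---|---|---|
| $D$ | $n$ | $n$ | $n$ |
| $E$ | $2\lceil n/m\rceil-1$ | between $2\lceil n/m\rceil-1$ and $2n-1$ | $2n-1$ |
| $U$ | $2n/\mu-1$ | between $2n/\mu-1$ and $2n-1$ | $2n-1$ |

*Table 1. Metric games with $n$ players and $m\ge 2$ buses, where $\mu=\min\{n,m\}$.*

The simplification is that every lower bound comes from the same kind of outcome. The players form blocks of size $b$, and each bus travels from block to block. We check that such outcomes arise in equilibrium for $b=1$ and for $b=\mu$, and this check does not depend on where the blocks are. The three social costs then correspond to three ways of placing the blocks. The upper bounds for $E$ and $U$ all come from one inequality, applied to a suitable bus.

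The table implies every metric bound of [2], and it is stronger in three respects.

- The values of SPoA and of $\mathrm{SPoS}(D)$ hold for every $m\ge2$. The instances given in [2] have $m=n$.
- The lower bound on $\mathrm{SPoS}(E)$ rises from $\lfloor n/m\rfloor$ to $2\lceil n/m\rceil-1$.
- $\mathrm{PoA}(U)$ and $\mathrm{PoS}(U)$, placed between $2n/m-1$ and $2n/m+1$ in [2], are determined exactly.

Several ingredients come from earlier work. The values of $\mathrm{PoA}(D)$, $\mathrm{PoS}(D)$, and $\mathrm{PoA}(E)$ are due to [1], as is the idea of alternating groups of $m$ players. From [2] we take the strategy of copying the previous mover, the reversed order of play, the estimate by detours through the destination, and the averaging over buses. Our instances for $U$ are essentially those of [2, Proposition 3.6 and Theorem 3.9]. No result of either paper is assumed below.

## 2. Model and Notation

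### 2.1. Simultaneous Transportation Games

There are players $N=\{1,\dots,n\}$, buses $1,\dots,m$ with $m\ge2$, a destination $t$, and a symmetric nonnegative distance $d$ on $N\cup\{t\}$. The instance is *metric* if $d$ satisfies the triangle inequality. Each bus has a fixed permutation of $N$.

An *outcome* $\sigma$ assigns a bus $\sigma_i$ to each player $i$. Every bus collects its passengers in the order of its permutation and then drives to $t$. The *leg* of a player joins her to the next stop of her bus. Her cost $c_i(\sigma)$ is the length of the route from her to $t$. The social costs are
$$D(\sigma)=\text{total length of the $n$ legs},\qquad E(\sigma)=\max_i c_i(\sigma),\qquad U(\sigma)=\sum_i c_i(\sigma).$$

An outcome is a *Nash equilibrium* (NE) if no player can lower her cost by changing bus alone. For $f\in\{D,E,U\}$, the *ratio* of $\sigma$ is $f(\sigma)/f(\sigma^*)$, where $\sigma^*$ minimizes $f$. We disregard instances with $f(\sigma^*)=0$. The PoA and PoS of an instance are the largest and smallest ratios of its NEs. Their suprema over the instances of a class that have an NE are denoted by $\mathrm{PoA}(f)$ and $\mathrm{PoS}(f)$.

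### 2.2. Sequential Transportation Games

Now the instance also specifies an order of play, and each player sees all earlier choices. (Renaming the players gives the convention of [2], where the order is $1,\dots,n$.) A strategy names a bus for every history of earlier choices. A strategy profile is a *subgame perfect equilibrium* (SPE) if, after every history, the mover's choice minimizes her cost given the strategies of the later movers. An SPE always exists, by backward induction. The measures SPoA and SPoS are defined like PoA and PoS, with outcomes of SPEs in place of NEs.

## 3. Inefficiency of Equilibria

In all instances that we construct, **every bus has the permutation $(n,n-1,\dots,1)$**. Hence $c_i$ depends only on $\sigma_1,\dots,\sigma_i$.

**Lemma 3.1.** *With this permutation and the order of play $1,\dots,n$, every SPE outcome is an NE. In particular, an NE exists.*

*Proof.* Later movers do not affect $c_i$. So the SPE condition for player $i$, at the history actually reached, is her Nash condition. ∎

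### 3.1. Non-metric Instances

For completeness, we first recover the non-metric results of [2].

**Proposition 3.2.** *Without the triangle inequality, PoS and SPoS, and hence PoA and SPoA, are unbounded for $D$, $E$, and $U$, even with a common permutation.*

*Proof.* Take $n=3$, $m=2$, $d(3,1)=d(3,2)=X$, and all other distances $1$. In every NE, player 2 avoids the bus of player 1, so player 3 pays $X+1$. If player 3 rides alone, all three social costs are at most $4$. Let $X\to\infty$ and apply Lemma 3.1. ∎

### 3.2. Lower Bounds for Metric Instances

For an integer $1\le b\le n$, put
$$B_D(b)=n,\qquad B_E(b)=2\lceil n/b\rceil-1,\qquad B_U(b)=2n/b-1 .$$

**Example 3.3 (block instances).** Put player $i$ in *block* $\lceil i/b\rceil$, and let $t$ alone form block $0$. Place block $k$ at a point $x_k$ of the real line, with $x_0=0$, and fix $\varepsilon>0$. Two distinct vertices in blocks $k$ and $l$ are at distance
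$$|x_k-x_l|+\varepsilon .$$
This is a metric. Call an outcome *layered* if, for every $k\ge1$, the leg of each player of block $k$ ends in block $k-1$. In a layered outcome, every player of block $k$ pays
$$C_k=\sum_{l=1}^{k}\bigl(|x_l-x_{l-1}|+\varepsilon\bigr).$$

**Lemma 3.4.** *The following hold for any positions of the blocks.*

*(a) If $b=1$ and the order of play is $n,\dots,1$, then some SPE outcome is layered.*

*(b) If $b=\mu=\min\{n,m\}$, then every NE is layered.*

*Proof.* (a) Let player $n$ take bus 1, and let every other player copy the previous mover. After any history, whichever bus player $i$ takes, players $i-1,\dots,1$ follow her. All her choices therefore cost the same, and the profile is an SPE. Everybody rides bus 1, so the outcome is layered.

(b) Fix an NE. We show by induction on $k$ that the players of block $k$ ride different buses and that their legs end in block $k-1$.

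Every bus has exactly one stop in block $k-1$, and its route from there has length $C_{k-1}$. For $k=1$, this stop is $t$. For $k\ge2$, block $k-1$ has $b=m$ players and the induction hypothesis applies.

Consequently, a player of block $k$ pays $C_k+s\varepsilon$ on a bus that carries $s$ lower-numbered members of her own block. There are fewer than $m$ such members, so some bus has $s=0$. In an NE she rides such a bus, which proves both claims. ∎

**Proposition 3.5.** *For metric games with $n$ players, $m\ge2$ buses, and a common permutation, and for $f\in\{D,E,U\}$,*
$$\mathrm{SPoA}(f)\ge B_f(1),\qquad \mathrm{PoS}(f)\ge B_f(\mu),\qquad \mathrm{SPoS}(f)\ge B_f(\mu).$$

*Proof.* Place the blocks as in the table below. Let $\tau$ be the outcome that puts the players at the point $1$ on bus 1, and the others, who also share one point, on bus 2. The table gives the limiting values as $\varepsilon\to0$.

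| $f$ | $x_1,x_2,x_3,\dots$ | $C_1,C_2,C_3,\dots$ | $f(\text{layered})$ | $f(\tau)$ |
|---|---|---|---|---|
| $D$ | $1,0,1,0,\dots$ | $1,2,3,4,\dots$ | $n$ (all legs have length 1) | $1$ |
| $E$ | $1,-1,1,-1,\dots$ | $1,3,5,7,\dots$ | $2\lceil n/b\rceil-1$ | $1$ |
| $U$ | $1,0,0,0,\dots$ | $1,2,2,2,\dots$ | $b+2(n-b)$ | $b$ |

In each row, the quotient of the last two entries is $B_f(b)$, and the optimum is at most $f(\tau)$. Lemma 3.4(a) now gives the bound on SPoA. Lemmas 3.4(b) and 3.1 give the bounds on PoS and SPoS. ∎

### 3.3. Upper Bounds for Metric Instances

In this subsection the permutations of the buses are arbitrary.

**Lemma 3.6.** *In a metric game, let $\sigma^*$ minimize $f\in\{D,E,U\}$. Every outcome $\sigma$ satisfies $f(\sigma)\le B_f(1)f(\sigma^*)$, and every NE $\sigma$ satisfies $f(\sigma)\le B_f(\mu)f(\sigma^*)$.*

*Proof.* The legs of $\sigma^*$ form a spanning tree of $N\cup\{t\}$, so no distance exceeds $D(\sigma^*)$. Since $\sigma$ has $n$ legs, $D(\sigma)\le nD(\sigma^*)$.

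For $E$ and $U$, put $r_i=d(i,t)$, $\rho=\max_i r_i$, and $R=\sum_i r_i$. Player $i$ always pays at least $r_i$, so $E(\sigma^*)\ge\rho$ and $U(\sigma^*)\ge R$. Rerouting every leg of her ride through $t$ gives, for $j=\sigma_i$,
$$c_i(\sigma)\le r_i+2\sum_{k\ne i:\ \sigma_k=j} r_k . \tag{1}$$
Taking the maximum and the sum over $i$ yields $E(\sigma)\le(2n-1)\rho$ and $U(\sigma)\le(2n-1)R$.

If $\sigma$ is an NE, then (1) holds for *every* bus $j$, because player $i$ could move to $j$. Some bus carries at most $\lfloor (n-1)/m\rfloor=\lceil n/\mu\rceil-1$ players other than $i$. Choosing it gives $E(\sigma)\le B_E(\mu)\rho$.

It remains to bound $U$ in an NE. If some bus is empty, choosing it gives $U(\sigma)\le R\le B_U(\mu)R$. Otherwise $\mu=m$, and each of the $m$ players who are last on their buses pays exactly her $r_i$. For the other $n-m$ players, choose a bus $j$ with $\sum_{k:\,\sigma_k=j}r_k\le R/m$. Then
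$$U(\sigma)\le R+(n-m)\frac{2R}{m}=B_U(\mu)R. \qquad ∎$$

**Theorem 3.7.** *Let $n\ge1$, $m\ge2$, and $\mu=\min\{n,m\}$. For metric transportation games with $n$ players and $m$ buses, and for $f\in\{D,E,U\}$,*
$$\mathrm{PoS}(f)=\mathrm{PoA}(f)=B_f(\mu)\ \le\ \mathrm{SPoS}(f)\ \le\ \mathrm{SPoA}(f)=B_f(1).$$
*The same holds for the subclass of games with a common permutation.*

*Proof.* Combine Proposition 3.5 and Lemma 3.6 with $\mathrm{PoS}\le\mathrm{PoA}$ and $\mathrm{SPoS}\le\mathrm{SPoA}$. ∎

## 4. Conclusion and Future Work

For all three social costs, the worst metric equilibria of the simultaneous and the sequential game are approached by the same construction. Only the block size differs. Simultaneous players spread over the buses, which gives blocks of size $\mu$, while sequential players may follow each other onto one bus, which gives blocks of size $1$.

The proof does not determine $\mathrm{SPoS}(E)$ or $\mathrm{SPoS}(U)$, whose exact values were also left open in [2].
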